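# Euclidean Clustering Can Need Doubly Exponentially Many Centers to Beat a Coin Flip

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Conitzer evaluate an obfuscation by its fidelity, the probability that a classifier's label survives it, and they apply this framework to nearest-center clustering. We prove a worst-case lower bound for that method. For every $\eta>0$ there is $a>0$ such that, for all large $d$, some distribution with a density on $\mathbb R^d$ has the following property. However $2^{2^{d^a}}$ centers are placed, replacing each point by its nearest center in Euclidean distance leaves some linear classifier with fidelity below $1/2+\eta$. For fidelity $3/4+\eta$, every $a<1/2$ works. In contrast, every distribution with a density has an unrestricted obfuscation with $2^{O(d)}$ representatives and fidelity $0.99$ for all linear classifiers. The lower bound holds for all randomized monotone maps, which include weighted and soft assignments, and for that class the threshold $1/2$ is sharp.

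## 1 Introduction

Consider a hospital that wants to share patient records without releasing any record as it stands. It chooses $k$ centers and replaces every record by the nearest one. Analysts will run linear classifiers on the result, and the hospital does not know which ones. It therefore makes a modest promise: each linear classifier will keep its original label on at least 51% of the records. How many centers does this take?

The question comes from Zhang and Conitzer [17]. They prove that fidelity converges uniformly over nearest-center obfuscations in $\mathbb R^d$. They then recommend clustering a sample, checking the empirical fidelity, and trying another clustering method if the check fails (their Section 5.2). This guarantees that a clustering which passes the check is good. It leaves open whether any clustering of reasonable size can pass.

There are reasons to expect one. Two centers preserve any single linear classifier perfectly. The promise lets each classifier fail on its own 49% of the data. Moreover, if points may be assigned to representatives arbitrarily, $2^{O(d)}$ representatives give 99% fidelity for all linear classifiers at once. We show that the nearest-center rule can nevertheless make even the 51% promise cost a number of centers doubly exponential in a power of $d$.

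### 1.1 Our Results

**Theorem 1.1** (Lower Bound for Clustering – informal version). *Fix $\eta\in(0,1/4)$. For all large $d$ there are distributions with densities on $\mathbb R^d$ on which Euclidean nearest-center obfuscation needs*

- *$2^{2^{d^{1/2-o(1)}}}$ centers to give every linear classifier fidelity $3/4+\eta$, and*
- *$2^{2^{d^{a}}}$ centers, where $a=\Omega(\eta/\log(1/\eta))$, to give every linear classifier fidelity $1/2+\eta$.*

The centers may lie anywhere and may be chosen with full knowledge of the distribution. The proof uses only that the nearest-center map is monotone (Definition 2.2), so it also covers additive weights, soft assignment, and independent noise added before assignment. In [17], fidelity at most $1/2+\eta$ is the standard for having *hidden* a classifier. By that standard, clustering hides one of the classifiers it was meant to preserve.

Two upper bounds, obtained by standard methods, put the result in context.

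**Theorem 1.2** (Upper Bounds – informal version). *For every distribution with a density on $\mathbb R^d$, all linear classifiers can simultaneously be given fidelity $1-\eta$ by an unrestricted obfuscation with $(2/\eta)^{O(d)}$ representatives. They can be given fidelity $1/2-\eta$ by a randomized monotone obfuscation with $O(d/\eta)$ representatives.*

So the worst-case cost of randomized monotone obfuscation is at most linear in $d$ below fidelity $1/2$, and at least doubly exponential in a power of $d$ above it.

Our distributions contain extremely different scales. Whitening the data does not remove the lower bound (Section 5.2), but we make no claim about an arbitrary metric learned from the distribution.

### 1.2 Related Work

Zhang and Conitzer [17] show that, for parallel lines in the plane, the best fidelity of a partition into $k$ strips is about $1-1/(2k)$. For all halfspaces, the relevant constructions are spanning trees and partitions with low crossing number [8, 14]. Our unrestricted upper bound follows their packing-and-duality method. We know of no earlier lower bound on the fidelity of clustering beyond singly exponential volume bounds, which apply to every obfuscation.

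The closest earlier work asks how many labeled prototypes a nearest neighbor rule needs to represent a concept [15]. Bishop [5] covers any planar straight line graph on $n$ vertices by a Voronoi diagram with $O(n^{2.5})$ sites. For Boolean functions, singly exponential lower bounds are known [11]; see also [2]. These results concern exact representation of a complicated concept. Here each concept is a single halfspace, and only a small advantage over guessing is required.

Our proof borrows several ideas. Carlier, Galichon and Santambrogio [7] showed that optimal transport becomes triangular when the coordinates receive rapidly decreasing weights. Lemma 3.1 is an analogue for arbitrary, possibly unbounded, centers. Doubly exponential growth from fixing coordinates in order is familiar from quantifier elimination [9], and Lemma 4.1 adapts the sum-check protocol [13]. Enforcing rank one through sparsity, and amplifying by tensor products, come from hardness proofs for sparse vectors [3, 4]. In particular, Lemma 4.2 is a near-linear-size relative of the real gadget of Bhattiprolu and Lee [4], and its use of Sauer's lemma follows Ajtai [1]. The classifier that witnesses low fidelity is a form of min-wise hashing [6].

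## 2 A Motivating Example

### 2.1 Fidelity and Monotone Obfuscations

For $x\in\mathbb R^d$ write $\bar x=(1,x)\in\mathbb R^{d+1}$, with coordinates numbered from $0$. A *linear classifier* is a function $c(x)=\mathbf 1[h(\bar x)\ge0]$, where $h$ is a nonzero linear form. An obfuscation is a measurable map $o:\mathbb R^d\to\mathbb R^d$, and its values are its *representatives*.

**Definition 2.1** (Fidelity [17]). Under a distribution $\mathcal D$, let $\mathrm{fid}(o,c)=\Pr_{x\sim\mathcal D}[c(x)=c(o(x))]$.

**Definition 2.2** (Monotone Obfuscation). A map $o$ is *monotone* if
$$\langle x-x',\,o(x)-o(x')\rangle\ge0\qquad\text{for all }x,x'.$$
A *$k$-ary monotone obfuscation* is a jointly measurable family of monotone maps $o_\omega$, all taking values in one fixed set of at most $k$ points. The seed $\omega$ is random and independent of the data, and fidelity is averaged over it.

Any map that sends $x$ to a center $p$ minimizing $\|x-p\|^2+w_p$ is monotone, whatever the weights and the tie-breaking rule. To see this, add the optimality inequalities for $x$ and $x'$. Zero weights give the nearest-center rule, and random Gumbel weights give softmax assignment. If $o$ is monotone, so is $x\mapsto o(x+\omega)$.

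### 2.2 Why the Order of the Features Matters

The following example is only for intuition. Let $\alpha$ and $\beta$ each range over $r$ numbers, with all sums $\alpha+\beta$ distinct. For each pair put $v=(\alpha+\beta)/2$ and $s=(\alpha-\beta)/2$, and include the points $(v,s,\alpha)$ and $(v,s,\beta)$ in the data. They lie, respectively, on the lines
$$x_1+x_2=x_3=\alpha\qquad\text{and}\qquad x_1-x_2=x_3=\beta .$$
An unrestricted obfuscation can keep every point on its line with $2r$ representatives.

Now perturb the data slightly and measure the three features on rapidly decreasing scales. The nearest center is then chosen essentially one coordinate at a time. The two points of a pair receive centers with nearly the same first two coordinates. Keeping both on their lines forces those coordinates to be nearly $(v,s)$, which takes $r^2$ centers.

Repeating this squaring suggests doubly exponential growth. The difficulty is that an obfuscation may leave a few lines at little cost to any one classifier. Most of our work goes into making a single such failure visible to almost half of a suitable family of classifiers.

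## 3 From Monotone Obfuscations to Causal Maps

We first make "one coordinate at a time" precise. Centers may escape to infinity as the scales separate, so we use homogeneous coordinates.

**Definition 3.1** (Causal Map). Let $W\subset\mathbb R^d$ be finite. A map $f:W\to\mathbb R^{d+1}\setminus\{0\}$ is *causal* if, whenever $x,x'\in W$ agree in coordinates $1,\dots,j$, the restrictions of $f(x)$ and $f(x')$ to coordinates $0,\dots,j$ are linearly dependent.

Let $\nu$ be a distribution on $W$. For $0<\delta<1$ put $\Lambda_\delta=\mathrm{diag}(\delta,\delta^2,\dots,\delta^d)$. Let $\mathcal D_\delta$ be the law of $\Lambda_\delta(x+\xi)$, where $x\sim\nu$ and $\xi$ is independent and uniform on $[0,\delta]^d$. This distribution has a density.

**Lemma 3.1** (Causal Limit). *Fix $\nu$, $k$ and $\phi$. Suppose that, for arbitrarily small $\delta$, some $k$-ary monotone obfuscation has fidelity at least $\phi$ under $\mathcal D_\delta$ for every linear classifier. Then there are a set $Q$ of at most $k$ nonzero vectors and a random causal map $f:W\to Q$, independent of $x\sim\nu$, such that*
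$$\Pr_{f,x}\big[h(\bar x)\,h(f(x))>0\big]\ge\phi$$
*for every linear form $h$ that vanishes nowhere on $\{\bar x:x\in W\}\cup Q$.*

Proofs of the numbered results are in the appendix.

## 4 Bounding the Fidelity of Causal Maps

The first ingredient is a linear equation that a causal map with few values can rarely satisfy.

Let $F$ be uniform among the $2^{2^n}$ multilinear polynomials in $n$ variables with coefficients in $\{0,1\}$. Put $\theta_j=2^{2^{j-1}}$, so that the coefficients of $F$ are the binary digits of $F(\theta)$. Let $\rho$ be independent and uniform in $\{0,\dots,R-1\}^n$. Let $s_j$ be the slope of the affine function
$$\tau\mapsto F(\rho_1,\dots,\rho_{j-1},\tau,\theta_{j+1},\dots,\theta_n).$$
Define the *transcript* $b$ and the *check* $\ell$ in $\mathbb R^{n+2}$ by
$$b=(1,F(\theta),s_1,\dots,s_n),\qquad \ell=(-F(\rho),1,\rho_1-\theta_1,\dots,\rho_n-\theta_n).$$
Changing $\theta$ into $\rho$ one coordinate at a time shows that $\langle\ell,b\rangle=0$. The first $j+2$ entries of $b$ do not depend on $\rho_j,\dots,\rho_n$.

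**Lemma 4.1** (Soundness). *Let $\beta(F,\rho)\in\mathbb R^{n+2}$ take at most $k$ values. Suppose that, whenever $\rho$ and $\rho'$ differ only in coordinate $j$, the first $j+2$ entries of $\beta(F,\rho)$ and of $\beta(F,\rho')$ form linearly dependent vectors. Then*
$$\Pr\big[\beta\ne0\text{ and }\langle\ell,\beta\rangle=0\big]\le n/R+k\,2^{-2^n}.$$

The check $\ell$ depends on the data point, so a fixed classifier cannot apply it. The second ingredient lets us store $\ell$ in a pattern of zeros.

**Lemma 4.2** (Isolated Sparse Vectors). *Fix an integer $g\ge2$ and let $\kappa=1-1/g$. For all large $L$ there are integers $t$ and $M=L^{1+o(1)}$, a subspace $E\subseteq\mathbb R^M$, and vectors $w_\sigma\in E\cap\{0,1\}^M$ for $\sigma\in\{0,1\}^L$, such that:*

1. *$w_\sigma$ has exactly $t$ ones, and its first $L$ entries are $\sigma$;*
2. *every vector of $E$ that is not a multiple of $w_\sigma$ has more than $\kappa t$ nonzero entries outside the support of $w_\sigma$.*

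Set $r=\lceil\ln^2n\rceil$, $R=2^r$ and $L=2nr+1$. Since $0\le F(\rho)\le R^n$, the binary digits of $\rho$ and $F(\rho)$ form a string $\sigma\in\{0,1\}^L$. Write $w=w_\sigma$. The check $\ell$ is an affine function of $\sigma$, and the entries of $w$ sum to $t$. So there is a fixed matrix $P$ with $Pw=\ell$ for all $(F,\rho)$.

The third ingredient repeats the experiment so that errors made in one stage persist in all later stages.

**Definition 4.1** (The Hard Distribution). Fix $K\ge1$. Draw $(F^i,\rho^i)$ independently for $i=1,\dots,K$, with associated vectors $b^i,\ell^i,w^i$. Using Kronecker products, define matrices
$$X_0=(1),\qquad X_i=X_{i-1}\otimes\big(w^i(b^i)^\top\big).$$
The rows of $X_i$ are indexed by $[M]^i$. A *position of stage $i$* is the position $e$ of an entry of $X_{i-1}$. For such a position, put
$$b_e=X_{i-1}[e]\,b^i,\qquad Y_e=X_{i-1}[e]\,w^i(b^i)^\top .$$
Thus the first entry of $b_e$ is $X_{i-1}[e]$, and the matrices $Y_e$ are the blocks of $X_i$.

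The vector $\bar x$ starts with $X_0$ as coordinate $0$. Then, for each stage $i$ in turn, it lists the second entries of all $b_e$ of that stage, then all their third entries, and so on, and finally the entries of $X_i$. We let $\nu$ be the law of $x$.

For fixed $K$ and $g$ this uses $O((M(n+2))^K)=n^{2K+o(1)}$ coordinates. We append zeros to reach any larger dimension $d$.

From an arbitrary $y\in\mathbb R^{d+1}$ we read off $X_i(y)$, $b_e(y)$ and $Y_e(y)$ using the same coordinates. Call $y$ *consistent* if, for every position $e$,
$$\text{all columns of }Y_e(y)\text{ lie in }E,\qquad Y_e(y)^\top\mathbf 1=t\,b_e(y),\qquad \mathrm{tr}\big(PY_e(y)\big)=0. \tag{1}$$
These are fixed homogeneous linear equations, and every $\bar x$ in the construction satisfies them.

Given the draws that define $x$, say that $y$ *passes* at a position $e$ of stage $i$ if $b_e(y)\neq0$ and $\langle\ell^i,b_e(y)\rangle=0$. Let $T_i$ and $U_i$ be the sets of nonzero rows of $X_i(\bar x)$ and $X_i(y)$, and let
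$$J_i=\frac{|T_i\cap U_i|}{|T_i\cup U_i|}.$$

**Lemma 4.3** (Small Overlap). *If $y$ is consistent and passes at no position, then*
$$\frac1K\sum_{i=1}^KJ_i\le\kappa^{-K}\min\Big\{\frac12,\frac{\log_2(K+1)}K\Big\}.$$

The reason is that every correct row at one stage produces incorrect rows at all later stages. A random linear classifier turns small overlap into near-independence of the labels, which gives our main result.

**Theorem 4.1** (Lower Bound for Monotone Obfuscations). *Fix an integer $K\ge1$ and $0<\gamma<1/(2K)$. For all large $d$ there is a compactly supported distribution with a density on $\mathbb R^d$ with the following property. For every $k$-ary monotone obfuscation $o$ with*
$$k\le 2^{2^{d^{1/(2K)-\gamma}}},$$
*some linear classifier $c$ satisfies*
$$\mathrm{fid}(o,c)<\frac12+\min\Big\{\frac14,\frac{\log_2(K+1)}{2K}\Big\}+\gamma .$$

Taking $K=1$ gives the first part of Theorem 1.1. For the second, choose $K=O(\eta^{-1}\log(1/\eta))$ with $\log_2(K+1)/K\le\eta$, and take $\gamma=\min\{\eta/2,1/(4K)\}$.

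## 5 Further Consequences of the Lower Bound

### 5.1 Comparison with Other Obfuscations

The next two propositions make up Theorem 1.2.

**Proposition 5.1** (Unrestricted Obfuscations). *For every distribution with a density on $\mathbb R^d$ and every $\eta\in(0,1)$, some deterministic obfuscation with $(2/\eta)^{O(d)}$ representatives has fidelity at least $1-\eta$ for all linear classifiers.*

**Proposition 5.2** (Sharpness of the Threshold). *For every distribution on $\mathbb R^d$ and every $\eta\in(0,1)$, some randomized $2\lceil d/\eta\rceil$-ary monotone obfuscation has fidelity at least $(1-\eta)/2$ for all linear classifiers.*

### 5.2 Selective Obfuscation and Whitening

The objective in [17] is the smallest $\varepsilon$ such that all good classifiers have fidelity at least $1-\varepsilon$ and all bad ones have fidelity at most $1/2+\varepsilon$. Their example has one legitimate feature and one sensitive feature. We give it $d$ legitimate features. In $\mathbb R^{d+1}$, the good classifiers are the linear classifiers that ignore $x_{d+1}$, and the bad ones are the two with boundary $x_{d+1}=0$.

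**Corollary 5.1** (Gap in the Selective Objective). *For every $\eta\in(0,1/4)$ there is $a>0$ such that, for all large $d$, some distribution with a density has both of the following properties. An unrestricted obfuscation with $(2/\eta)^{O(d)}$ representatives achieves $\varepsilon\le\eta$. Every Euclidean nearest-center obfuscation with at most $2^{2^{d^a}}$ centers has $\varepsilon>1/2-\eta$.*

The lower bounds of Theorem 1.1 also hold for whitened data. Uniform scaling preserves monotonicity, so we may shrink the hard distribution $\mathcal D$ into an arbitrarily small ball about the origin. Form $(1-\zeta)\mathcal D+\zeta\,\mathcal N(\mu,\Sigma)$, where
$$\mu=-\tfrac{1-\zeta}{\zeta}\,\mathbb E_{\mathcal D}[x],\qquad \Sigma=\tfrac1\zeta\big(I-(1-\zeta)\mathbb E_{\mathcal D}[xx^\top]\big)-\mu\mu^\top .$$
For a small enough ball, $\Sigma$ is positive definite. The mixture has mean zero and identity covariance, and each fidelity changes by at most $\zeta$.

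## 6 Conclusion and Future Research

Uniform convergence lets a data holder certify the fidelity of a clustering. We have shown that, in the worst case, there is no Euclidean clustering worth certifying until the number of centers is doubly exponential in a power of the dimension. Unrestricted obfuscations of singly exponential size do well on the same data.

We do not know the optimal power of $d$, and we prove no upper bound on the number of centers that suffices. Our scales come from a limiting argument, so it would be useful to have bounds in terms of the precision of the data. It also remains open whether a learned metric can reach constant advantage over $1/2$ with singly exponentially many centers.

## Broader Impact

The result is a worst-case limitation and does not show that clustering fails on typical data. It supports checking fidelity for the intended classifiers before releasing clustered records. Low fidelity should not be read as a privacy guarantee, since a different classifier may still recover the lost label.

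## A Omitted Proofs

***Proof of Lemma 3.1.*** Adding unused representatives if necessary, write the representatives at scale $\delta$ as $\Lambda_\delta p_1,\dots,\Lambda_\delta p_k$, all distinct. Each pair $(\omega,\xi)$ defines an assignment $G:W\to[k]$ by
$$o_\omega\big(\Lambda_\delta(x+\xi)\big)=\Lambda_\delta\,p_{G(x)} .$$
Pass to a sequence $\delta\to0$ along which the law of $G$ on the finite set $[k]^W$ converges, and along which
$$\frac{\bar p_a}{\|\bar p_a\|}\to q_a,\qquad \frac{p_a-p_{a'}}{\|p_a-p_{a'}\|}\to u_{aa'}\quad(a\ne a').$$
Let $Q=\{q_1,\dots,q_k\}$ and $f(x)=q_{G(x)}$, with $G$ drawn from the limiting law.

Let $h$ be as in the statement, and consider the linear classifier $z\mapsto\mathbf 1[h(1,\Lambda_\delta^{-1}z)\ge0]$. For small $\delta$, the value $h(1,x+\xi)$ has the sign of $h(\bar x)$ for all $x\in W$ and all $\xi$, and $h(\bar p_a)$ has the sign of $h(q_a)$. The fidelity of this classifier therefore converges to $\Pr[h(\bar x)h(f(x))>0]$, which must be at least $\phi$.

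It remains to show that $f$ is almost surely causal. Let $x,x'$ agree in coordinates $1,\dots,j$, and let $a\ne a'$. Suppose first that coordinate $i$ of $u_{aa'}$ is nonzero for some $i\le j$. At scale $\delta$ put
$$u=\frac{p_a-p_{a'}}{\|p_a-p_{a'}\|},\qquad \psi(z)=\sum_l\delta^{2l}u_lz_l .$$
Fix a seed $\omega$ for which both representatives are used. By monotonicity, there is a number $\tau$ such that $\psi(z)\ge\tau$ whenever $\Lambda_\delta z$ is assigned to $a$, and $\psi(z)\le\tau$ whenever it is assigned to $a'$. So $G(x)=a$ and $G(x')=a'$ imply
$$0\le\psi(x+\xi)-\tau\le\psi(x-x')\le\delta^{2j+2}\operatorname{diam}W .$$
As a function of $\xi_i$, the value $\psi(x+\xi)$ has slope at least $\delta^{2j}|u_i|$ in absolute value. Since $\xi_i$ is uniform on an interval of length $\delta$, the event has probability at most $\delta\operatorname{diam}W/|u_i|$. This tends to zero uniformly in $\omega$.

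Hence, under the limiting law, almost surely either $G(x)=G(x')$, or the first $j$ coordinates of $u_{aa'}$ vanish for $a=G(x)$ and $a'=G(x')$. In the first case $f(x)=f(x')$. In the second, writing $\le j$ for coordinates $0,\dots,j$,
$$\|(\bar p_a-\bar p_{a'})_{\le j}\|=o\big(\|\bar p_a\|+\|\bar p_{a'}\|\big).$$
Divide by $\|\bar p_a\|+\|\bar p_{a'}\|$ and pass to a further subsequence. This gives $\lambda(q_a)_{\le j}=(1-\lambda)(q_{a'})_{\le j}$ for some $\lambda\in[0,1]$, which is the required dependence. □

***Proof of Lemma 4.1.*** Fix $F$, and let $\Omega$ be the set of $\rho$ for which $\beta\ne0$ and $\langle\ell,\beta\rangle=0$. Suppose $|\Omega|>nR^{n-1}$. Repeatedly delete any point that is the only remaining point on some axis-parallel line. There are $nR^{n-1}$ such lines, and each causes at most one deletion. A nonempty set $\Omega'$ remains, in which every point has a neighbor in every coordinate direction.

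For $\rho\in\Omega'$, let $z(\rho)$ be the first entry of $\beta(\rho)$, and write
$$\beta(\rho)-z(\rho)\,b(\rho)=\big(0,\Delta_0(\rho),\dots,\Delta_n(\rho)\big).$$
Both $\beta$ and $b$ are orthogonal to $\ell$, so
$$\Delta_0(\rho)+\sum_{l=1}^n(\rho_l-\theta_l)\Delta_l(\rho)=0. \tag{2}$$

We show that $\Delta_j$ vanishes on $\Omega'$, by downward induction on $j=n,\dots,1$. Assume this for all larger indices. For each $\rho\in\Omega'$, the first $j+2$ entries of $\beta(\rho)$ are not all zero. Otherwise $z(\rho)=0$, and the induction hypothesis would give $\beta(\rho)=0$.

Take $\rho\in\Omega'$ and a neighbor $\rho'\in\Omega'$ in direction $j$. By hypothesis, the first $j+2$ entries of $\beta(\rho')$ are $\lambda$ times those of $\beta(\rho)$, for some $\lambda\ne0$. The corresponding entries of $b(\rho)$ and $b(\rho')$ agree. Thus $\Delta_l(\rho')=\lambda\Delta_l(\rho)$ for $0\le l\le j$. Dividing (2) at $\rho'$ by $\lambda$ and subtracting it from (2) at $\rho$ gives $(\rho_j-\rho'_j)\Delta_j(\rho)=0$. This completes the induction.

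Now (2) gives $\Delta_0=0$. So $\beta(\rho)$ is a nonzero multiple of $b(\rho)$, and the ratio of its second entry to its first is $F(\theta)$, which determines $F$. As $\beta$ has at most $k$ values, at most $k$ polynomials have $|\Omega|>nR^{n-1}$. For every other polynomial the conditional probability of the event is at most $n/R$. □

***Proof of Lemma 4.2.*** All asymptotics are for fixed $g$ and $L\to\infty$. Let $t=gL\lceil\ln^2L\rceil$, and choose a prime $p$ between $\exp(\sqrt{\ln t})$ and twice that number. Put
$$M=tp^{5g}=L^{1+o(1)},\qquad m=(5g-2)t\ge8t,\qquad \pi=(\ln t)^2/t .$$
Let $B$ be a random $m\times M$ integer matrix with independent entries. Each entry is drawn uniformly from $\{0,\dots,p-1\}$ with probability $\pi$, and is zero otherwise. Call a set $T\subseteq[M]$ of size $t$ *good* if

- (a) no nonzero $y\in\mathbb F_p^M$ with at most $\kappa t$ nonzero entries outside $T$ satisfies $By=0$ modulo $p$, and
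- (b) $\|B\mathbf 1_T\|_1\le4mp\ln^2t$, computed over the integers.

Fix $T$. By Markov's inequality, (b) fails with probability at most $1/4$. For (a), a vector $y$ with $j$ nonzero entries satisfies $By=0$ modulo $p$ with probability $z_j^m$, where
$$z_j=\frac1p+\Big(1-\frac1p\Big)(1-\pi)^j .$$

If $j\ge t/\ln t$, then $(1-\pi)^j\le1/t$, so $z_j\le2/p$. The total number of vectors considered in (a) is at most
$$\binom M{\kappa t}p^{2t}\le(6p^{5g})^{\kappa t}p^{2t}\le6^tp^{(5g-3)t}.$$
These values of $j$ therefore contribute at most $(6\cdot2^{5g}/p)^t=o(1)$ to the failure probability.

If $1\le j<t/\ln t$, then $\pi j\le\ln t$, and
$$z_j\le1-\frac{1-\exp(-\pi j)}2\le1-\frac{\pi j}{2(1+\pi j)}\le1-\frac{\pi j}{4\ln t}.$$
Hence $z_j^m\le t^{-2j}$. There are at most $(Mp)^j$ vectors with $j$ nonzero entries, and $Mp/t^2\to0$. So these values of $j$ also contribute $o(1)$.

We may thus fix $B$ for which at least half of the $\binom Mt\ge p^{5gt}$ sets are good. There are $\binom{S+m}m$ nonnegative integer vectors of length $m$ with sum at most $S$. By (b), the vector $B\mathbf 1_T$ takes at most $(15p\ln^2t)^m=p^{(1+o(1))m}$ values on good sets. So some family $\mathcal F$ of indicators of good sets has a common image under $B$, and
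$$|\mathcal F|\ge p^{(2-o(1))t}\ge2^t>M^L .$$
By Sauer's lemma [16], a family that shatters no $L$ coordinates has at most $\sum_{i<L}\binom Mi\le M^L$ members. So $\mathcal F$ shatters $L$ coordinates. Move them to the front, choose $w_\sigma\in\mathcal F$ accordingly, and let $E$ be the span of $\mathcal F$. This gives property 1.

For property 2, let $y\in E$ have at most $\kappa t$ nonzero entries outside the support of $w_\sigma$. All members of $\mathcal F$ have the same image, so $B(y-\lambda w_\sigma)=0$ for some real $\lambda$. By (a), the columns of $B$ on the support of $y-\lambda w_\sigma$ are linearly independent modulo $p$, and hence over $\mathbb R$. Therefore $y=\lambda w_\sigma$. □

***Proof of Lemma 4.3.*** The set $T_i$ is the product of the supports of $w^1,\dots,w^i$, so $|T_i|=t^i$. Put
$$\alpha_i=\frac{|U_i\cap T_i|}{t^i}\le1,\qquad \mu_i=\frac{|U_i\setminus T_i|}{t^i},\qquad\text{so that}\quad J_i=\frac{\alpha_i}{1+\mu_i}.$$

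Let $e$ be a position of stage $i$ with $Y_e(y)\neq0$. If all columns of $Y_e(y)$ were multiples of $w^i$, we could write $Y_e(y)=w^i\beta^\top$ with $\beta\ne0$. By (1), we would have $b_e(y)=\beta$ and $\langle\ell^i,\beta\rangle=\mathrm{tr}(PY_e(y))=0$, so $y$ would pass at $e$. Hence some column is not a multiple of $w^i$. By Lemma 4.2, $Y_e(y)$ has more than $\kappa t$ nonzero rows outside the support of $w^i$.

Call $u\in[M]^{i-1}$ *active* if $Y_e(y)\ne0$ for some position $e$ in row $u$ of $X_{i-1}$. Write the number of active rows as $a_it^{i-1}$. Every member of $U_i$ extends an active row. Each active row has more than $\kappa t$ extensions in $U_i\setminus T_i$, and at most $t$ extensions in $T_i$. Therefore
$$\mu_i\ge\kappa a_i\ge\kappa\alpha_i .$$
It follows that $J_i\le1/(1+\kappa)\le1/(2\kappa)$, which gives the first bound.

For $i\ge2$, every row of $U_{i-1}$ is active. Indeed, a nonzero entry at $e$ makes $b_e(y)$ nonzero, and then $Y_e(y)\ne0$ by (1). So $\mu_i\ge\kappa(\mu_{i-1}+\alpha_{i-1})$. With $S_i=\alpha_1+\dots+\alpha_i$ and $S_0=0$, induction gives $\mu_i\ge\kappa^{i-1}S_{i-1}$. Since $z\le\log_2(1+z)$ for $z\in[0,1]$,
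$$J_i\le\kappa^{-K}\frac{\alpha_i}{1+S_{i-1}}\le\kappa^{-K}\log_2\frac{1+S_i}{1+S_{i-1}} .$$
Summing over $i$ and using $S_K\le K$ gives the second bound. □

***Proof of Theorem 4.1.*** Let $A=\min\{1/4,\log_2(K+1)/(2K)\}$. Choose $g$ so that $\kappa^{-K}\le1+\gamma$, and set
$$n=\big\lceil d^{1/(2K)-\gamma}\big\rceil+1,\qquad k=2^{2^{n-1}} .$$
It suffices to treat this $k$. For large $d$, the $n^{2K+o(1)}$ coordinates of Definition 4.1 fit in dimension $d$. We show that $\mathcal D_\delta$ has the required property for all small $\delta$. Suppose not, and let $Q$ and $f$ be given by Lemma 3.1 with $\phi=1/2+A+\gamma$.

We first show that $f(x)$ rarely passes. Fix an outcome of $f$, a position $e$ of stage $i$, and the draws of all other stages. Changing only $\rho^i_j$ leaves $x$ unchanged up to and including the $(j+2)$-nd entries of all vectors $b_{e'}$ of stage $i$. By causality, $\beta(F^i,\rho^i)=b_e(f(x))$ satisfies the hypothesis of Lemma 4.1. There are at most $d+1$ positions, so
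$$\Pr[f(x)\text{ passes somewhere}]\le(d+1)\big(n/R+2^{-2^{n-1}}\big)=o(1). \tag{3}$$
The last step holds because $d=n^{O(1)}$, while $R$ grows faster than every power of $n$.

Next we define a random classifier. Choose $i\in[K]$ uniformly, and make a list of linear forms on $\mathbb R^{d+1}$ in the following order:

1. a finite set of forms whose common kernel is the space of consistent vectors;
2. the entries of $X_i$, row by row, with the rows in uniformly random order;
3. all $d+1$ coordinates.

Multiply each item by an independent uniform sign, and call the results $h_1,h_2,\dots$. Every nonzero vector has a *leading item*, the first one that does not vanish on it. Let $h=\sum_l\tau^lh_l$. For small enough $\tau>0$, on every vector of the finite set $\{\bar x:x\in W\}\cup Q$, the form $h$ is nonzero and has the sign of the leading item. Lemma 3.1 applies to each outcome of $h$, so
$$\Pr_{h,f,x}\big[h(\bar x)h(f(x))>0\big]\ge\tfrac12+A+\gamma. \tag{4}$$

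Now fix $f$ and the draws defining $x$, and let $y=f(x)$. The leading items do not depend on the random signs. If $\bar x$ and $y$ have different leading items, their signs under $h$ are independent and agree with probability $1/2$.

The leading item of $\bar x$ lies in the earliest row of $T_i$. If $y$ is inconsistent, its leading item lies in the first group, so the two items differ. If $y$ is consistent, they can coincide only when the earliest row of $T_i\cup U_i$ belongs to $T_i\cap U_i$. Given $i$, this has probability $J_i$. By Lemma 4.3, whenever $y$ passes nowhere,
$$\Pr_h\big[h(\bar x)h(y)>0\big]\le\tfrac12+\kappa^{-K}A\le\tfrac12+A+\tfrac\gamma4 .$$
Together with (3), this contradicts (4) for large $d$. □

***Proof of Proposition 5.1.*** Let $\epsilon=\eta/3$, and identify linear classifiers with unit vectors $h\in\mathbb R^{d+1}$. Define
$$\mathrm{loss}(o,h)=\Pr_x\big[h(\bar x)\,h(\overline{o(x)})\le0\big].$$
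This is at least one minus the fidelity. By Fatou's lemma, it is upper semicontinuous in $h$.

We use Haussler's theorem [12]: in a set family of VC dimension at most $v$, under any probability measure, a subfamily whose pairwise symmetric differences exceed $\epsilon$ in measure has at most $\mathrm e(v+1)(2\mathrm e/\epsilon)^v$ members.

Let $\lambda$ be a probability measure on the unit sphere. Since $\mathcal D$ has a density, Fubini's theorem gives $\lambda\{h:h(\bar x)=0\}=0$ for $\mathcal D$-almost every $x$. The sets $\{h:h(\bar x)\ge0\}$, for these $x$, form a family of VC dimension at most $d+1$. Take a maximal $\epsilon$-separated subfamily, and send each $x$ to the point whose set is closest to its own. This obfuscation has $\int\mathrm{loss}(o,h)\,d\lambda\le\epsilon$ and at most $k_0=\mathrm e(d+2)(2\mathrm e/\epsilon)^{d+1}$ representatives.

Fan's minimax theorem [10] allows the infimum and maximum to be exchanged for a payoff that is affine in both arguments, provided that the maximizer's convex set is compact and the payoff is upper semicontinuous on it. Apply it to probability measures on the sphere, with the weak topology, and to finite mixtures of obfuscations with at most $k_0$ representatives each. We obtain a mixture $\Pi$ whose expected loss is at most $2\epsilon$ for every $h$.

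Split $\mathbb R^d$ into $N$ slabs of equal mass. Draw $o_1,\dots,o_N$ independently from $\Pi$, and let $o$ equal $o_s$ on slab $s$. Draw $x_s$ independently from $\mathcal D$ conditioned on slab $s$, and put $Z_s(c)=\mathbf 1[c(x_s)\ne c(o_s(x_s))]$. For each $c$, the average of the $Z_s(c)$ has mean at most $2\epsilon$. By Sauer's lemma, linear classifiers induce at most $(2N+1)^{d+1}$ patterns on the $2N$ points involved. Jensen's inequality and the usual symmetrization bound for independent summands give
$$\mathbb E\sup_c\big(1-\mathrm{fid}(o,c)\big)\le\mathbb E\sup_c\frac1N\sum_sZ_s(c)\le2\epsilon+2\sqrt{\frac{2(d+1)\ln(2N+1)}N}.$$
This is at most $\eta$ for some $N=O(d^2/\epsilon^4)$. So some outcome $o$ has the required fidelity, with at most $Nk_0=(2/\eta)^{O(d)}$ representatives. □

***Proof of Proposition 5.2.*** Choose $r$ so that the ball of radius $r$ about the origin has mass at least $1-\eta$. Take $N=\lceil d/\eta\rceil$ vectors $p_1,\dots,p_N$, any $d$ of which are linearly independent. By compactness of the unit sphere, we can scale them up so that, for every unit vector $u$, at most $d-1$ of them satisfy $|\langle u,p_j\rangle|\le r$. Output a uniformly random one of the points $\pm p_j$, ignoring the input. Constant maps are monotone.

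If the boundary of $c$ meets the ball, it separates all but at most $d-1$ of the pairs $\pm p_j$. The fidelity is then at least $(1-d/N)/2\ge(1-\eta)/2$. Otherwise the whole ball has the label of the origin. By convexity, so does at least one point of each pair, and the fidelity is again at least $(1-\eta)/2$. □

***Proof of Corollary 5.1.*** Take the distribution from Theorem 4.1 with parameters giving the threshold $1/2+\eta$, and append an independent standard Gaussian coordinate. For the upper bound, apply Proposition 5.1 to the first $d$ coordinates and set the last coordinate to $1$. Both bad classifiers then have fidelity exactly $1/2$.

For the lower bound, let $o$ be a nearest-center obfuscation on $\mathbb R^{d+1}$ with $k$ centers. Let $o_\omega(x)$ consist of the first $d$ coordinates of $o(x,\omega)$. Monotonicity of $o$, applied to $(x,\omega)$ and $(x',\omega)$, shows that $o_\omega$ is monotone. With the Gaussian coordinate as the seed, this is a $k$-ary monotone obfuscation on $\mathbb R^d$. Theorem 4.1 gives a good classifier with fidelity below $1/2+\eta$, so $\varepsilon>1/2-\eta$. □
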